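# Charge-Balanced Control of Noise-Induced Escape: When Weak Open-Loop Stimulation Harms, and How Much Feedback Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electrical stimulation against seizures must inject zero net charge in every cycle. It is delivered either on a fixed schedule or in response to measurements. This article compares the two for smooth nonlinear discrete-time systems in which weak, nondegenerate Gaussian noise causes rare escapes from a stable rest state, across a threshold or over a hyperbolic saddle, after which the state is reset. For single-input systems that satisfy a spectral condition, we prove that every sufficiently weak open-loop charge-balanced input of positive power *increases* the escape rate. The rate grows by a factor of at least $\exp(c\mathcal P/(\varepsilon(\varepsilon+a)))$, where $a$ is the amplitude, $\mathcal P$ the power and $\varepsilon$ the noise variance. This bound is uniform over periodic and aperiodic waveforms and over all ratios of $a$ to $\varepsilon$. When the most likely escape path is unique, the spectral condition is generic for a single input and is necessary for the bound. Under the same uniqueness assumption, we show that the best charge-balanced feedback multiplies the rate by $\exp(-(G+o(1))a/\varepsilon)$ as $\varepsilon\to0$ and then $a\to0$. The constant $G\ge0$ is explicit, and one measurement per cycle suffices to attain it. For stable invertible linear systems, $G$ is positive for all admissible safe sets exactly when the system is charge-balanced controllable.

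## 1 Introduction

Brain stimulation for epilepsy is judged by how often seizures occur. In a widely used class of models, a seizure begins when fluctuations carry the neural state away from a stable rest state (Kalitzin et al., 2010). A stimulator can act on this process in open loop, by playing a prescribed waveform, or in closed loop, by reacting to recorded activity. In both cases safety requires zero net charge over each stimulation cycle (Merrill et al., 2005).

Ruan et al. (2026) characterized controllability and stabilizability of linear systems under this constraint. They also proved that a linear system without the eigenvalue $1$ cannot be held at a nonzero state. Charge balance thus removes the obvious way to make seizures rarer, which is to keep the state farther from the threshold.

This leaves a basic question: *Can charge-balanced inputs lower the rate of noise-induced escapes, and is feedback needed to do so?* We answer it for weak stimulation of nonlinear systems with weak noise.

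**Related Work.** Charge-balanced control has been studied for phase oscillators (Dasanayake and Li, 2011) and for linear systems (Qin et al., 2025; Ruan et al., 2026). Zhao and Qin (2026) enlarge the basin of a bistable seizure model using zero-mean feedback gains, leaving exact charge balance and noise for future work. Escape rates are classically analyzed through most likely paths (Freidlin and Wentzell, 2012; Kifer, 1990). Their minimization by feedback, without charge balance, leads to a differential game (Dupuis and Kushner, 1989).

The closest work is the theory of *logarithmic susceptibility* (Smelyanskiy et al., 1997; Dykman et al., 2001). It predicts that weak periodic forcing changes the activation energy linearly, and that zero-mean forcing lowers it because escapes select the most favorable phase. The susceptibility used below and this heuristic come from that theory. Formal rate asymptotics were developed by Maier and Stein (2001) and Lehmann et al. (2003), and Berglund (2021) proved an Eyring–Kramers law for a slowly forced double well. For stationary Gaussian processes, Feldheim et al. (2021) show that adding an independent component with no spectral density at the origin cannot improve the persistence exponent.

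The rate formulas above concern a fixed periodic waveform and carry error terms. They cannot exclude a benefit from aperiodic or sparse waveforms, or from amplitudes whose effect is smaller than those errors. Excluding these requires an inequality between the exact rates.

**Contribution.** For the class of systems in Section 2, with weak noise and weak inputs, the contributions are threefold.

(i) We prove such an inequality under a spectral condition on the most likely escape paths, which requires a single input. Every open-loop charge-balanced waveform of positive power raises the escape rate. If the most likely path is unique, the condition is necessary for our bound.

(ii) For a unique most likely path, we compute the optimal exponent of charge-balanced feedback to first order in the amplitude. A cycle-wise controller attains it among all causal controllers.

(iii) For stable invertible linear systems, we show that charge-balanced controllability is equivalent to this exponent being positive for every admissible safe set.

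Section 2 formulates the problem. Sections 3 and 4 treat open-loop and feedback stimulation. Section 5 applies the results to linear systems, and Section 6 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $\ell^p$ norm of a sequence. For sequences in $\mathbb R^m$, set $(X\star v)_k:=\sum_jX_j^\top v_{k+j}$. Constants $C,c>0$ and $\rho\in(0,1)$ may change between occurrences. They do not depend on $\varepsilon$, the input or the trajectory.

## 2 Problem formulation

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $C^3$, and let $D\subset\mathbb R^n$ be a safe set. Write $x^\circ:=x$ for $x\in D$ and $x^\circ:=0$ otherwise. Consider

$$x_{k+1}=f(x_k^\circ,u_k)+\eta_k,\qquad x_0=0, \tag{1}$$

where the $\eta_k$ are independent with law $\mathcal N(0,\varepsilon I_n)$. Other positive definite covariances reduce to this one by a linear change of coordinates. An *escape* occurs at time $k$ if $x_k\notin D$, and the system then restarts from rest. Put $f_0:=f(\cdot,0)$, $A(x):=\partial_xf(x,0)$ and $B(x):=\partial_uf(x,0)$.

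**Assumption 1 (Charge balance).** For a fixed integer $h\ge2$, the input satisfies $\sum_{i=0}^{h-1}u_{ph+i}=0$ for every $p$.

**Assumption 2 (Metastability).**

(i) $D$ is bounded and open, $\mathbb R^n\setminus D$ is the closure of its interior, and $A(x)$ is invertible on $\bar D$.

(ii) $0\in D$, $f_0(0)=0$, and $A(0)$ is Schur.

(iii) Every two-sided orbit of $f_0$ contained in $\bar D$ converges to $0$ in forward time, with at most one exception. The exception, if present, is the constant orbit at a fixed point $x_s\in D$, called the *saddle*. The matrix $A(x_s)$ has no eigenvalue of modulus one, and some orbit that tends to $x_s$ in backward time leaves $\bar D$.

Without a saddle, an escape is a threshold crossing. With a saddle, it can be a transition to another attractor. An example is the sampled flow of $\dot x=-x(x-1)(x-2)$ with $D=(-1,3/2)$. Both assumptions hold throughout.

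The *escape rate* and the *power* of an input are

$$\gamma_\varepsilon(u):=\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb P(x_k\notin D),\qquad \mathcal P(u):=\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}|u_k|^2 .$$

Write $\gamma^0_\varepsilon:=\gamma_\varepsilon(0)$. An *open-loop* input is a deterministic sequence. A *causal controller* computes $u_k$ from $x_0,\dots,x_k$ and satisfies Assumption 1 along every history. Our goal is to compare $\gamma_\varepsilon(u)$ with $\gamma_\varepsilon^0$ in both classes.

**Definition 1 (Optimal path and susceptibility).** An *escape path* is a sequence $(y_j)$ with $y_j\to0$ as $j\to-\infty$. It either ends at a finite time $T$ with $y_T\notin D$, or tends to $x_s$ as $j\to\infty$, in which case $T:=\infty$. Its *forces* are $w_j:=y_{j+1}-f_0(y_j)$ for $j<T$ and $w_j:=0$ for $j\ge T$. Its *action* is $I(y):=\frac12\|w\|_2^2$.

Let $\Delta:=\inf I$. A path with $I(y)=\Delta$ is *optimal*, and its *susceptibility* is

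$$\chi_j:=B(y_j)^\top w_j\ \ (j<T),\qquad \chi_j:=0\ \ (j\ge T),\qquad \hat\chi(z):=\sum_j\chi_jz^j .$$

Uniqueness of the optimal path always means uniqueness up to time shifts. The following lemma is proved in Appendix A.

**Lemma 1 (Optimal paths).** We have $\Delta>0$, and an optimal path exists. Along any optimal path,

$$w_{j-1}=A(y_j)^\top w_j,\qquad w_j\ne0\qquad(j<T). \tag{2}$$

The points $y_j$, $j<T$, are distinct and lie in $D\setminus\{0,x_s\}$. At each infinite end, $y_j$ converges exponentially and $w_j$ decays exponentially.

## 3 Open-loop stimulation with charge-balanced inputs

Following Ruan et al. (2026), a *complete spectral $h$-cycle* is a set $\{z\in\mathbb C:z^h=\mu\}$ with $\mu\neq0$.

**Definition 2 ($h$-nondegeneracy).** A susceptibility is *$h$-nondegenerate* if

(i) $m=1$;

(ii) $\hat\chi(z)\ne0$ whenever $z^h=1$ and $z\ne1$; and

(iii) each complete spectral $h$-cycle on the unit circle contains at most one zero of $\hat\chi$.

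**Theorem 1 (Open-loop stimulation).**

(a) Suppose that every optimal path has an $h$-nondegenerate susceptibility. Then there are $a_0,\varepsilon_0,c>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every open-loop charge-balanced input with $a:=\|u\|_\infty\le a_0$,

$$\gamma_\varepsilon(u)\ \ge\ \gamma^0_\varepsilon\,\exp\!\left(\frac{c\,\mathcal P(u)}{\varepsilon(\varepsilon+a)}\right). \tag{3}$$

(b) If the optimal path is unique and its susceptibility is not $h$-nondegenerate, then no such constants exist.

Inequality (3) has no error term, and $a_0$ does not shrink with the noise. Under the hypothesis of (a), doing nothing is therefore optimal among all weak open-loop protocols. A protocol whose power is comparable to $a^2$ multiplies the rate by at least $e^{c'a/\varepsilon}$ once $a\ge\varepsilon$. No nondegeneracy of the second variation of the action is required.

For a single input, the hypothesis is mild.

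**Proposition 1 (Genericity).** Let $m=1$, and fix $f_0$ and $D$ with a unique optimal path. For an open and dense set of smooth input fields $B(\cdot)$, the susceptibility is $h$-nondegenerate for every $h\ge2$.

*Proof.* It suffices that $\hat\chi$ have no zero on the unit circle, which is an open condition on $B$. Shift time so that $T>0$. By Lemma 1, changing $B$ near one point $y_j$ adds an arbitrary real number to $\chi_j$ and leaves the other coefficients fixed.

A small change of $\chi_{-1}$ ensures that the analytic function $\omega\mapsto\operatorname{Im}\hat\chi(e^{\mathrm i\omega})$ is not identically zero. It then has finitely many zeros per period. Hence $\hat\chi+t$ has a zero on the circle for only finitely many real $t$, and a small change of $\chi_0$ avoids these values. $\square$

### 3.1 Intermediate results

The following lemmas are proved in Appendix B. For a summable sequence $X$, let $\sigma(X)$ be the infimum of $\|X\star v\|_2/\|v\|_2$ over nonzero, finitely supported, charge-balanced $v$. The function $\sigma$ is shift invariant and $1$-Lipschitz in $\ell^1$.

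**Lemma 2 (Silent waveforms).** If $\chi$ is $h$-nondegenerate, then $\sigma(\chi)>0$. Otherwise there is a bounded charge-balanced $v:\mathbb Z\to\mathbb R^m$ with $\mathcal P(v)>0$ and $\chi\star v=0$.

For small $\varepsilon$ the unstimulated chain has a unique stationary law $\pi$, and $\gamma_\varepsilon^0=\pi(\mathbb R^n\setminus D)$; see Lemma 6. Take any integer $L\in[\varepsilon^{-3},\varepsilon^{-3}+h]$. Let $\mathbb P^*$ be the law of the stationary unstimulated trajectory $(x_{-L},\dots,x_0)$ conditioned on $x_0\notin D$. Let $p(v)$ be the probability of an escape at time $0$ when $x_{-L}\sim\pi$ and the inputs $v=(v_{-L},\dots,v_{-1})$ are applied.

**Lemma 3 (Change of measure).** There are functions $W\ge0$, $X=(X_i)_{-L\le i<0}$ and $M=(M_i)_{-L\le i<0}$ of the unstimulated trajectory with $\|X\|_1+\|M\|_1\le C(1+W)$ and the following property. For small $a_0$ and $\|v\|_\infty\le a_0$,

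$$p(v)=\gamma_\varepsilon^0\,\mathbb E^*e^{Z(v)},\qquad \Big|\varepsilon Z(v)-\sum_iX_i^\top v_i\Big|\le\sum_iM_i|v_i|^2 .$$

**Lemma 4 (Typical escapes).** For each small $\kappa>0$ there is an event $\mathcal G_\kappa$, on which $W\le\Delta+1$, such that the following hold.

(i) $\varepsilon\log\gamma_\varepsilon^0\to-\Delta$ as $\varepsilon\to0$.

(ii) There is $c_\kappa>0$ such that, for small $\varepsilon$, we have $\mathbb P^*(\mathcal G_\kappa^c)\le e^{-c_\kappa/\varepsilon}$ and $\mathbb E^*e^{cW/\varepsilon}\le e^{C/\varepsilon}$.

(iii) Let $\kappa_\nu,\varepsilon_\nu\to0$, and take trajectories in $\mathcal G_{\kappa_\nu}$. Along a subsequence, suitable time shifts of $X$ converge in $\ell^1$ to the susceptibility of an optimal path.

By Jensen's inequality, (ii) gives $\mathbb E^*W\le C$ and $\mathbb E^*e^{bW/\varepsilon}\le e^{Cb/\varepsilon}$ for small $b>0$. The Cauchy–Schwarz inequality then shows that, for fixed $\kappa$ and $C$ and all sufficiently small $a$ and $\varepsilon$,

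$$\mathbb E^*\big[e^{Ca(1+W)/\varepsilon}\,\mathbf 1_{\mathcal G_\kappa^c}\big]\le e^{-c_\kappa/(4\varepsilon)}. \tag{4}$$

Write $\langle\cdot\rangle$ for the average over $k=1,\dots,N$, and put $\mathcal P_N:=N^{-1}\sum_{k=0}^{N-1}|u_k|^2$. Inputs are extended by zero to negative times.

**Lemma 5 (Forgetting).** For small fixed $\varepsilon$ and an open-loop charge-balanced input with $\|u\|_\infty\le a_0$, as $N\to\infty$,

$$\big|\langle\mathbb P(x_k\notin D)\rangle-\langle p(u_{k-L},\dots,u_{k-1})\rangle\big|\le e^{-c/\varepsilon^2}\mathcal P_N+o(1).$$

### 3.2 Proof of Theorem 1

*Part (a).* There are $\kappa,\sigma_0>0$ such that $\sigma(X)\ge\sigma_0$ on $\mathcal G_\kappa$ for all small $\varepsilon$. Otherwise Lemma 4(iii) would yield an optimal path with $\sigma(\chi)=0$, contrary to Lemma 2. We may also assume $\mathbb P^*(\mathcal G_\kappa)\ge1/2$.

Fix $\varepsilon$ and $u\neq0$. Let $N\to\infty$ along a sequence that realizes $\gamma_\varepsilon(u)$ and on which $\mathcal P_N\to P\ge\mathcal P(u)$. Put

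$$z_k:=\varepsilon Z(u_{k-L},\dots,u_{k-1})=(X\star u)_k+R_k,\qquad \vartheta:=\frac{P}{\varepsilon(\varepsilon+a)} .$$

Charge balance bounds the partial sums of $u$ by $ha$, so $|\langle X\star u\rangle|\le2ha\|X\|_1/N$. Also $\langle|R|\rangle\le\|M\|_1\mathcal P_N$. On every trajectory, therefore,

$$\langle z\rangle\ge-C(1+W)(P+o(1)). \tag{5}$$

On $\mathcal G_\kappa$ we have $|z_k|\le C_1a$ and $\langle R^2\rangle\le Ca^2\mathcal P_N$. Apply $\sigma(X)\ge\sigma_0$ to $u$ truncated at the last complete cycle before $N$. Since $X$ has length $L$, this gives $\langle(X\star u)^2\rangle\ge\sigma_0^2P-o(1)$. For small $a_0$ it follows that

$$\langle z^2\rangle\ge\tfrac14\sigma_0^2P-o(1)\quad\text{uniformly on }\mathcal G_\kappa. \tag{6}$$

Let $\psi(t):=e^t-1-t$. The elementary inequality $\psi(t)\ge t^2/(2+|t|)$ and (6) give $\langle\psi(z/\varepsilon)\rangle\ge c_2\vartheta-o(1)$ on $\mathcal G_\kappa$.

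We need a second bound for large $\vartheta$. On $\mathcal G_\kappa$, we have $\langle|z|\rangle\ge\langle z^2\rangle/(C_1a)$. By (5) and (6), for small $a_0$,

$$\langle z_+\rangle=\tfrac12\big(\langle|z|\rangle+\langle z\rangle\big)\ge c_2P/a-o(1),$$

after decreasing $c_2$ if necessary. Since $\psi(t)\ge\psi(t_+)$, Jensen's inequality gives $\langle\psi(z/\varepsilon)\rangle\ge\psi(c_2\vartheta)-o(1)$. Averaging the two bounds yields

$$\langle\psi(z/\varepsilon)\rangle\ge\tfrac12(e^{c_2\vartheta}-1)-o(1)\quad\text{on }\mathcal G_\kappa .$$

Now write $e^t=1+t+\psi(t)$ with $\psi\ge0$. Use (5), the bound $\mathbb E^*W\le C$, and Lemmas 3 and 5. By Lemma 4(i), the error in Lemma 5 is at most $\gamma_\varepsilon^0P$ in the limit. Hence

$$\frac{\gamma_\varepsilon(u)}{\gamma^0_\varepsilon}\ge1-\frac{CP}{\varepsilon}+\frac14(e^{c_2\vartheta}-1).$$

For small $a_0$ and $\varepsilon_0$, we have $CP/\varepsilon=C(\varepsilon+a)\vartheta\le c_2\vartheta/8$. The right-hand side is then at least $1+\frac18(e^{c_2\vartheta}-1)\ge e^{c_2\vartheta/8}$, which proves (3).

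*Part (b).* Suppose that (3) holds with some $c>0$. Take $v$ from Lemma 2, scaled so that $\|v\|_\infty=1$, and choose $0<\delta<c\mathcal P(v)/2$.

By Lemma 4(iii) and uniqueness, there is $\kappa$ such that, for small $\varepsilon$, $X$ is within $\delta$ of a shift of $\chi$ in $\ell^1$ on $\mathcal G_\kappa$. Apply $u=av$ with $a$ small. Since $\chi\star v=0$, for $k\ge L$ we get $z_k\le\delta a+Ca^2\le2\delta a$ on $\mathcal G_\kappa$. On every trajectory, $|z_k|\le Ca(1+W)$. Lemmas 3 and 5 and estimate (4) give

$$\gamma_\varepsilon(av)\le\gamma_\varepsilon^0\,(e^{2\delta a/\varepsilon}+2).$$

This contradicts (3) as $\varepsilon\to0$. $\square$

## 4 Optimal charge-balanced feedback

Let $\mathcal U$ be the set of blocks $(v_0,\dots,v_{h-1})$ with $|v_i|\le1$ and $\sum_iv_i=0$. For an optimal path, define

$$g_j:=\max_{v\in\mathcal U}\Big(-\sum_{i=0}^{h-1}\chi_{j+i}^\top v_i\Big)=\min_{b\in\mathbb R^m}\sum_{i=0}^{h-1}|\chi_{j+i}-b|,\qquad G:=\min_{0\le s<h}\ \sum_{p\in\mathbb Z}g_{s+ph}. \tag{7}$$

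The second equality is convex duality. The number $g_j$ measures how much one balanced block can oppose an escape that is at stage $j$ when the cycle starts. The minimum over $s$ appears because the noise selects the phase. We have $G>0$ unless, for some phase, $\chi$ is constant on every cycle.

**Theorem 2 (Optimal feedback).** Suppose that the optimal path is unique, and let $\delta>0$. There are $a_0>0$ and a smooth map $\mathcal K:\mathbb R^n\to\mathcal U$, vanishing near the origin, such that the following hold for each $a\in(0,a_0]$ and all sufficiently small $\varepsilon$.

(i) The cycle-wise controller $(u_{ph},\dots,u_{ph+h-1})=a\mathcal K(x_{ph})$ satisfies

$$\gamma_\varepsilon(u)\le\gamma_\varepsilon^0\,e^{-(G-\delta)a/\varepsilon}.$$

(ii) Every causal charge-balanced controller with $|u_k|\le a$ satisfies

$$\gamma_\varepsilon(u)\ge\gamma_\varepsilon^0\,e^{-(G+\delta)a/\varepsilon}.$$

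The proof is given in Appendix C. The number of inputs is arbitrary, and the upper bound also holds for the limit superior of the average rate.

Ruan et al. (2026) found that optimal step-wise and cycle-wise controllers produce identical trajectories in the noise-free linear problem. With noise, measurements within a cycle carry new information. Theorem 2 shows that this information does not improve the exponent at first order in $a$.

If the optimal path is unique and $\chi$ is $h$-nondegenerate with $G>0$, the two theorems separate the two classes of controllers. Under the same small amplitude limit, no open-loop waveform lowers the escape rate at all, while feedback lowers it exponentially in $1/\varepsilon$.

## 5 Application to linear systems

Let $f(x,u)=Ax+Bu$ with $A$ Schur and invertible. Call $D$ *admissible* if Assumption 2 holds and the optimal path is unique. There is no saddle, so we may take $T=0$. With $\phi:=w_{-1}\ne0$, equation (2) gives

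$$\chi_{-j}^\top=\phi^\top A^{j-1}B\quad(j\ge1),\qquad \hat\chi(z)^\top=\phi^\top(zI-A)^{-1}B .$$

Thus $\hat\chi$ is a transfer function. Complete spectral $h$-cycles constrain the eigenvalues in the controllability test of Ruan et al. (2026), and they constrain the zeros in Theorem 1.

The system is *$h$-charge-balanced controllable* ($h$-CBC) if balanced inputs can steer any state to any other in a whole number of cycles. Ruan et al. (2026) show that this holds if and only if the columns of

$$A^{ph}(A^i-I)B,\qquad p\ge0,\quad1\le i<h, \tag{8}$$

span $\mathbb R^n$.

**Corollary 1.** We have $G>0$ for every admissible $D$ if and only if the system is $h$-CBC.

*Proof.* If $G=0$, then $\chi$ is constant on the cycles of some phase. Hence, for some $0\le s<h$, the nonzero row vector $\phi^\top A^s$ annihilates all the matrices (8), and the system is not $h$-CBC.

Conversely, let a nonzero real row vector $\phi^\top$ annihilate (8), and put $\Sigma:=\sum_{j\ge0}A^j(A^j)^\top$. The least action needed to reach $x$ is $\frac12x^\top\Sigma^{-1}x$. It is attained by a unique path, whose last force is $\Sigma^{-1}x$. Let $D$ be the intersection of $\{\phi^\top x<1\}$ with a sufficiently large open ball. The optimal path is then unique, and its last force is a multiple of $\phi$. So $\chi$ is constant on the cycles ending at the escape time, and $G=0$. $\square$

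**Example 1.** Take $f=\lambda x+u$ with $0<\lambda<1$, $D=(-2,1)$ and $h=2$. Then $\hat\chi(z)=(1-\lambda^2)/(z-\lambda)$ has no zeros, and (7) gives $G=1-\lambda$. With weak noise, every weak open-loop train of biphasic pulses with positive power raises the escape rate. Feedback with pulses of amplitude $a$ lowers it by the factor $e^{-(1-\lambda+o(1))a/\varepsilon}$.

**Example 2.** A second input can defeat the mechanism of Theorem 1. For the nonlinear map $f=x/2+u^{(1)}-(u^{(2)})^2$ on the same set $D$, the waveform $u_k=(0,(-1)^ka)$ satisfies $\chi\star u=0$. It acts as the constant input $-a^2$, which moves the state away from the nearer threshold.

## 6 Conclusion

For weak noise and a single input satisfying a spectral condition, weak open-loop charge-balanced stimulation can only make escapes more frequent. When the optimal path is unique, the best effect of weak charge-balanced feedback is given by the explicit constant $G$, and one measurement per cycle attains it.

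The thresholds $a_0$ and $\varepsilon_0$ are not explicit, and our proof gives smaller ones when $\sigma(\chi)$ is small. The results therefore do not rule out benefits from strong high-frequency stimulation. Under the hypothesis of Theorem 1(a), they show that open-loop benefit requires an amplitude above a positive threshold. Degenerate noise, continuous time and escape over an unstable limit cycle remain open.

## Appendix A. Preliminary estimates

Fix a norm $|\cdot|_*$ in which $A(0)$ is a strict contraction. Put $\mathcal B_t:=\{|x|_*<t\}$ and $\mathcal S_t:=\{|x-x_s|<t\}$. If there is no saddle, $\mathcal S_t$ is empty and statements about $x_s$ are void.

Take any sufficiently small $r>0$. Then $\mathcal B_{3r}$ and $\mathcal S_{3r}$ have disjoint closures in $D$, the map $f_0$ contracts $\mathcal B_{3r}$, and $A(x)$ is close to $A(x_s)$ on $\mathcal S_{3r}$. Write $\mathcal B:=\mathcal B_r$ and $\mathcal S:=\mathcal S_r$.

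Call step $j$ *quiet* if $|\eta_j|\le\kappa_0$, and *loud* otherwise. For small $\kappa_0,a_0$ and large $T_0$, trajectories with $|u_j|\le a_0$ have the following properties.

- **(P1)** A quiet step from $\mathcal B$, or from outside $D$, ends in $\mathcal B$.
- **(P2)** If $x_{k-T_0},\dots,x_{k+T_0}\in D\setminus\mathcal B$ and the steps between them are quiet, then $x_k\in\mathcal S$.
- **(P3)** For fixed inputs and noises, the initial states whose trajectories stay in $\mathcal S$ for $t$ steps form a set of volume at most $C\rho^t$.
- **(P4)** During a stay in $\mathcal S$ from time $k_1$ to time $k_2$,
$$|x_k-x_s|\le C\Big(\rho^{k-k_1}+\rho^{k_2-k}+\sum_{k_1\le j<k_2}\rho^{|k-j|}(|\eta_j|+|u_j|)\Big).$$

Property (P1) follows from contraction. If (P2) failed for all choices of the constants, a limit of counterexamples would be a two-sided orbit in $\bar D\setminus\mathcal B$ with a point outside $\mathcal S$. This contradicts Assumption 2(iii).

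A sequence of matrices close to the hyperbolic matrix $A(x_s)$ has an exponential dichotomy and expands a fixed cone around the unstable subspace (Katok and Hasselblatt, 1995, Section 6.2). Variation of constants gives (P4). The unstable subspace is nontrivial by Assumption 2(iii). The set in (P3) meets each translate of this subspace in a set of diameter at most $C\rho^t$, so Fubini's theorem gives (P3).

Properties (P1) and (P2) have the following consequence.

- **(P5)** In a run of quiet steps, the states outside $\mathcal B$ form an initial segment. All but the last of them lie in $D$, and all but at most $2T_0+1$ lie in $\mathcal S$.

**Lemma 6 (Lingering and mixing).** Apply either a deterministic input or a cycle-wise feedback that vanishes on $\mathcal B\cup\mathcal S$, with amplitude at most $a_0$.

(i) From any state, the probability that the next $t$ steps are quiet and end outside $\mathcal B$ is at most $C\varepsilon^{-n/2}\rho^t$.

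(ii) For small $\varepsilon$, any $k$ steps contract total variation distances by the factor $Ce^{-c\varepsilon k}$. For feedback, the initial time is a cycle boundary.

*Proof.* (i) On this event, (P5) places the state in $\mathcal S$ from time $T_0$ to time $t-T_0-1$. A feedback input vanishes there from time $T_0+h$ on. The state $x_{T_0+h}$ has density at most $(2\pi\varepsilon)^{-n/2}$ and is independent of the later noises. Apply (P3).

(ii) Put $t:=h\lceil1/\varepsilon\rceil$, and drive two copies with the same noise for $3t-1$ steps. By (i), with probability $1-o(1)$ uniformly in the initial states, all steps are quiet and both copies lie in $\mathcal B$ from time $t$ on. They then receive equal inputs and approach each other to distance $O(\rho^t)=o(\sqrt\varepsilon)$. The next Gaussian step can be coupled with probability $1-o(1)$. Thus $3t$ steps contract total variation by at least one half. $\square$

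For an unstimulated trajectory on $[-L,0]$ and $0<\kappa\le\kappa_0$, define the following, with $j$ ranging over $[-L,0)$:

$$\tau:=\#\{j:x_j\notin\mathcal B\},\qquad J_\kappa:=\{j:x_j\notin\mathcal B\text{ or }|\eta_j|>\kappa\},$$

$$V_\kappa:=\tfrac12\sum_{j:\,|\eta_j|>\kappa}|\eta_j|^2,\qquad W_\kappa:=\tfrac12\sum_{j\in J_\kappa}|\eta_j|^2 .$$

The objects in Lemmas 3 and 4 are $W:=W_{\kappa_0}$ and $\mathcal G_\kappa:=\{W_\kappa\le\Delta+\kappa,\ \tau\le L/2\}$. Note that $V_\kappa\le W_\kappa$ and $W\le W_\kappa$, and that there are at most $2W/\kappa_0^2$ loud steps.

**Lemma 7 (Compactness).** Consider unstimulated trajectories on $[-L_\nu,0]$ with $L_\nu\to\infty$, $x_0\notin D$ and $\tau\le L_\nu/2$. Suppose that $\kappa_\nu\to0$ and $V_{\kappa_\nu}$ is bounded. Along a subsequence there are times $t_\nu$ and an escape path $y$ with the following properties.

(i) For each $j<T$, eventually $t_\nu+j\in[-L_\nu,0)$ and $x_{t_\nu+j}\in D$. Moreover, $x_{t_\nu+j}\to y_j$ and $\eta_{t_\nu+j}\to w_j$. If $T<\infty$, then $x_{t_\nu+T}\notin D$.

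(ii) $I(y)\le\liminf V_{\kappa_\nu}$.

(iii) If $W_{\kappa_\nu}\le\Delta+\kappa_\nu$, then $y$ is optimal, and $\big(\eta_{t_\nu+j}\mathbf 1\{t_\nu+j\in J_{\kappa_\nu}\}\big)_j\to w$ in $\ell^2(\mathbb Z)$.

*Proof.* Each stay in $\mathcal B$ ends with a loud step, so the number of stays is bounded. Their total length diverges. Pass to a subsequence on which their number is constant and each length is bounded or divergent. Let $t_\nu$ be the last time of the last divergent stay, and let $t_\nu+T_\nu$ be the first later escape.

We may assume that $T_\nu$ is constant or divergent, with limit $T$, and that the shifted trajectories converge pointwise to a sequence $y$. This gives (i), and Fatou's lemma gives (ii). In particular, $w_j\to0$ at each infinite end.

For $j\le0$ we have $y_j\in\bar{\mathcal B}$, so contraction gives $y_j\to0$ as $j\to-\infty$. If $T<\infty$, then $y_T\notin D$.

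Suppose that $T=\infty$. The later stays have bounded total length, and we may assume that each lies at a bounded or divergent distance from $t_\nu$. Hence $y_j\in\bar D\setminus\mathcal B$ for large $j$. Every forward limit point of $y$ then lies on a two-sided orbit in $\bar D\setminus\mathcal B$, and so equals $x_s$. Thus $y$ is an escape path.

Under the hypothesis of (iii), part (ii) forces $I(y)=\Delta$. The sequences in (iii) converge to $w_j$ for each $j<T$, and their squared norms are at most $\|w\|_2^2+2\kappa_\nu$. They therefore converge in $\ell^2$. $\square$

**Proof of Lemma 1.** Every escape path leaves $\mathcal B$, so (P1) gives $\Delta\ge\kappa_0^2/2$.

For existence, take a minimizing sequence. With a vanishing increase in action, each path can be made to start exactly at $0$. If it tends to $x_s$, let it jump near $x_s$ to an orbit leaving $\bar D$. Stop it at its first exit from $D$, and precede it by sufficiently many zeros. Lemma 7(ii) then gives an optimal path.

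Varying one point $y_j$ gives the recursion in (2). If $y_j\notin D$ for some $j<T$, optimality forces $w_j=0$ and all later forces to vanish. The recursion then makes every force vanish, which is impossible. Hence $y_j\in D$ for $j<T$, and invertibility of $A$ gives $w_j\ne0$. A repeated point, or a visit to $0$ or $x_s$, would allow us to delete a segment of positive action.

Finally, $(y_j,w_{j-1})$ is an orbit of a smooth local diffeomorphism with fixed points $(0,0)$ and $(x_s,0)$. At these points its Jacobian is block triangular, with diagonal blocks $A$ and $A^{-\top}$, and is therefore hyperbolic. Exponential convergence follows from the stable manifold theorem. $\square$

**Lemma 8 (Steering).** Define $G$ by (7) from any optimal path, and let $\delta>0$. For each sufficiently small $a>0$ and all sufficiently small $\varepsilon$, every causal charge-balanced controller with $|u_k|\le a$ satisfies

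$$\gamma_\varepsilon(u)\ge e^{-(\Delta+(G+\delta)a)/\varepsilon}.$$

*Proof.* Put $K:=\lceil a^{-1/2}\rceil$, and condition on any history. With probability at least $1/2$, the next $K$ noises have norm at most $a$. By (P5), the trajectory then has a stay of length at least $K/3$ in $\mathcal B$ or in $\mathcal S$. By contraction or (P4), it comes within $Ca$ of $0$ or $x_s$. From the first such time, prescribe a reference sequence as follows.

- Near $x_s$, follow an orbit that starts within $a$ of $x_s$ and leaves $\bar D$. This takes $O(\log(1/a))$ steps.
- Near $0$, follow $y_{-K'},\dots,y_{\min(T,K)}$. Choose $K'\in[K,K+h)$ so that the cycle boundaries have a phase minimizing (7). If $T=\infty$, append the preceding orbit.

Consider trajectories of the system without resets that, after the starting time, stay within $a^2$ of the reference and end outside $D$. This tube has positive volume by Assumption 2(i).

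At a step along $y$ with input $u$, the required noise is $w_j-B(y_j)u+O(a^2)$. At the first step, the junction and the steps of the appended orbit, it is $O(a)$. Here we use that the tails of $y$ and $w$ beyond $|j|=K-h$ are exponentially small. Each cycle of inputs belongs to $a\mathcal U$, so (7) bounds the total action in the tube by

$$\Delta+aG+O(Ka^2)=\Delta+aG+O(a^{3/2}).$$

Integrate the Gaussian path density over the tube. The systems with and without resets agree until the first escape. Hence each window of $5K$ steps contains an escape with conditional probability at least $c(a)e^{-(\Delta+aG+Ca^{3/2})/\varepsilon}$, where $c(a)>0$. This proves the claim. $\square$

## Appendix B. Proofs in Section 3

**Proof of Lemma 2.** Put $S(z):=1+z+\dots+z^{h-1}$. For finitely supported $v$, let $\tilde v(z):=\sum_kv_kz^{-k}$. The transform of $\chi\star v$ is $\hat\chi\,\tilde v$. Charge balance is equivalent to

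$$\sum_{z^h=\mu}S(z)\tilde v(z)=0\qquad\text{for all }|\mu|=1. \tag{9}$$

Suppose that $\chi$ is $h$-nondegenerate. On a given cycle, $\hat\chi$ has at most one zero, and $S\ne0$ at that zero. So (9) and $\hat\chi\tilde v=0$ on the cycle force $\tilde v=0$ there. By compactness, (9) implies

$$\sum_{z^h=\mu}|\hat\chi(z)\tilde v(z)|^2\ge c\sum_{z^h=\mu}|\tilde v(z)|^2,$$

uniformly in $\mu$. Integration and Parseval's identity give $\sigma(\chi)>0$.

For the converse, consider the three ways in which Definition 2 can fail.

- If $m\ge2$, take $z=e^{2\pi\mathrm i/h}$ and $v_k=bz^k$, where $b\neq0$ and $\hat\chi(z)^\top b=0$.
- If (ii) fails at $z$, take $v_k=z^k$.
- If distinct zeros $z_1,z_2$ lie in one cycle, take $v_k=b_1z_1^k+b_2z_2^k$, where $(b_1,b_2)\ne0$ and $b_1S(z_1)+b_2S(z_2)=0$.

In each case $v$ is balanced and $\chi\star v=0$. Its real or imaginary part has positive power. $\square$

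**Proof of Lemma 3.** We map unstimulated trajectories to stimulated ones. Extend $v$ by zero outside $[-L,0)$. Call a function of $v$ *tame at $j$ with weight $\omega$* if it equals $\sum_i\Lambda_iv_i+R$, where $\Lambda_i$ is independent of $v$ and

$$|\Lambda_i|\le C\omega\rho^{|i-j|},\qquad |R|\le C\omega\sum_i\rho^{|i-j|}|v_i|^2 .$$

A prime denotes the linear part. By the Cauchy–Schwarz inequality, the squared norm of such a function is tame with weight $\omega^2$ and has no linear part. By Taylor's formula, a $C^2$ function vanishing at zero, applied to tame arguments of weight one, is tame with weight one.

*Step 1: the map.* Let $x_s+\zeta_j$ be the unique small bounded solution of $x_s+\zeta_{j+1}=f(x_s+\zeta_j,v_j)$. It satisfies

$$\zeta_j=\sum_iH_{j-i}\big(B(x_s)v_i+O(|\zeta_i|^2+|v_i|^2)\big),$$

where $H$ is the exponentially decaying Green function of $A(x_s)$. The contraction principle gives existence and $|\zeta_j|\le C\sum_i\rho^{|i-j|}|v_i|$. Substituting this bound shows that $\zeta_j$ is tame at $j$ with weight one.

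Choose smooth cutoffs $\beta,\beta_s$ with values in $[0,1]$. They equal one on $\mathcal B$ and $\mathcal S$, respectively, and are supported in $\mathcal B_{2r}$ and $\mathcal S_{2r}$. Define $\tilde x_j:=x_j+\xi_j$ recursively by $\xi_{-L}:=0$ and

$$d_j:=f(\tilde x_j^\circ,v_j)-f(x_j^\circ,0),\qquad \xi_{j+1}:=\beta(x_{j+1})d_j+\beta_s(x_{j+1})\zeta_{j+1}.$$

If $x_j\notin\mathcal B_{2r}$, then $\xi_j$ is zero or a multiple of $\zeta_j$. If $x_j\in\mathcal B_{2r}$, then $|d_j|_*\le\rho|d_{j-1}|_*+C|v_j|$, with $d_{-L-1}:=0$. By induction, $|d_j|+|\xi_j|\le C\sum_i\rho^{|i-j|}|v_i|$. In particular, $\tilde x_j$ stays in the corresponding ball of radius $3r$.

The linear parts satisfy

$$d_j'=A(x_j^\circ)\xi_j'+B(x_j^\circ)v_j. \tag{10}$$

The remainders satisfy the same contracting recursion, with a source of size $O(|\xi_j|^2+|v_j|^2)$. Hence $d_j$ and $\xi_j$ are tame at $j$ with weight one.

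*Step 2: the identity.* For a fixed past, $x_{j+1}\mapsto\tilde x_{j+1}$ is $C^1$-close to the identity and equals it outside $\mathcal B_{2r}\cup\mathcal S_{2r}$. It is therefore a diffeomorphism that preserves $D$. Its Jacobian determinant is

$$\mathcal J_j=1+\nabla\beta(x_{j+1})^\top d_j+\nabla\beta_s(x_{j+1})^\top\zeta_{j+1}.$$

Under the input $v$, the trajectory $\tilde x$ has noise $\eta_j-e_j$, where $e_j:=d_j-\xi_{j+1}$. Changing variables one time step at a time gives $p(v)=\gamma_\varepsilon^0\mathbb E^*e^{Z(v)}$, with

$$\varepsilon Z(v)=\sum_{j=-L}^{-1}\Big(\eta_j^\top e_j-\tfrac12|e_j|^2+\varepsilon\log\mathcal J_j\Big). \tag{11}$$

*Step 3: the weights.* There are three kinds of steps.

1. If $x_{j+1}\in\mathcal B$, then $e_j=0$ and $\mathcal J_j=1$. Put $\omega_j:=0$.
2. If $x_j,x_{j+1}\in\mathcal S$ and $j>-L$, then $\mathcal J_j=1$ and $e_j=q(x_j)-q(x_s)$, where $q(x):=f(x+\zeta_j,v_j)-f(x,0)$. Since $f\in C^3$, the function $e_j$ is tame with weight $\omega_j:=|x_j-x_s|$.
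3. At every other step, $e_j$ and $\log\mathcal J_j$ are tame with weight $\omega_j:=1$.

By (P5), there are at most $C(1+W)$ steps of the third kind, and hence at most $C(1+W)$ stays in $\mathcal S$. By (P1), $\omega$ is supported in $J_{\kappa_0}$. Applying (P4) to each stay gives

$$\|\omega\|_2^2\le C(1+W). \tag{12}$$

The $j$th term of (11) is tame at $j$ with weight $\omega_j|\eta_j|+\omega_j^2$, plus $\varepsilon$ at steps of the third kind. By (12) and the Cauchy–Schwarz inequality, these weights sum to at most $C(1+W)$. Collecting the linear parts and the remainder bounds defines $X$ and $M$. $\square$

**Proof of Lemma 4.**

*Step 1: moment bounds.* Let $\mathbb E$ refer to the unconditioned stationary chain. There is $c_1>0$ such that, for each $\theta\in(0,1)$, each $\kappa\le\kappa_0$ and all small $\varepsilon$,

$$\mathbb E\,e^{(1-\theta)V_\kappa/\varepsilon+c_1\tau}\le C\varepsilon^{-n/2},\qquad \mathbb E\,e^{(1-\theta)W_\kappa/\varepsilon-C_\theta\tau}\le2, \tag{13}$$

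where $C_\theta:=\frac n2\log(1/\theta)$. To prove this, note that

$$b:=\mathbb E\big[e^{(1-\theta)|\eta|^2/(2\varepsilon)}\mathbf 1\{|\eta|>\kappa\}\big]\le(2/\theta)^{n/2}e^{-\theta\kappa^2/(4\varepsilon)}.$$

For the first bound, sum over the set of times at which $|\eta_j|>\kappa$. Each such time contributes at most $e^{c_1}b$. If $c_1$ is small, (P5) and Lemma 6(i) show that each intervening quiet run contributes at most $\Gamma:=C\varepsilon^{-n/2}$, uniformly in its initial state. By the Markov property, the total is at most $\Gamma(1+e^{c_1}b\Gamma)^L\le2\Gamma$.

For the second bound, condition successively on the past. A step from outside $\mathcal B$ contributes $\theta^{-n/2}e^{-C_\theta}=1$. A step from $\mathcal B$ contributes at most $1+b$.

*Step 2: proof of (i).* The zero input is allowed in Lemma 8 for every $a$, so $\liminf\varepsilon\log\gamma_\varepsilon^0\ge-\Delta$. By Lemma 7(ii), for each $\delta'>0$ there is $\kappa'>0$ such that, for large $L$,

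$$x_0\notin D\ \text{ and }\ \tau\le L/2\quad\Longrightarrow\quad V_{\kappa'}\ge\Delta-\delta'. \tag{14}$$

Markov's inequality and (13) give

$$\gamma_\varepsilon^0\le C\varepsilon^{-n/2}\big(e^{-c_1L/2}+e^{-(1-\theta)(\Delta-\delta')/\varepsilon}\big).$$

Since $\theta$ and $\delta'$ are arbitrary, (i) follows.

*Step 3: proof of (ii).* For any $\delta>0$, (13) and (14) also give

$$\mathbb P(x_0\notin D,\ \varepsilon\tau>\delta)\le C\varepsilon^{-n/2}\big(e^{-c_1L/2}+e^{-[(1-\theta)(\Delta-\delta')+c_1\delta]/\varepsilon}\big).$$

For small $\theta$ and $\delta'$, the square bracket exceeds $\Delta$. By (i), $\mathbb P^*(\varepsilon\tau>\delta)$ is exponentially small in $1/\varepsilon$. Next, the second bound in (13) gives

$$\mathbb P(W_\kappa>\Delta+\kappa,\ \varepsilon\tau\le\delta)\le2e^{-[(1-\theta)(\Delta+\kappa)-C_\theta\delta]/\varepsilon}.$$

Choose first $\theta$ and then $\delta$ so that this bracket exceeds $\Delta$. Together, the two estimates bound $\mathbb P^*(\mathcal G_\kappa^c)$.

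Finally, take $\theta=1/2$ and $\kappa=\kappa_0$ in (13). Choose $t\in(0,1)$ with $tC_\theta\le(1-t)c_1$. Hölder's inequality gives $\mathbb E e^{tW/(2\varepsilon)}\le C\varepsilon^{-n/2}$. Dividing by $\gamma_\varepsilon^0$ completes (ii).

*Step 4: proof of (iii).* Apply Lemma 7 and write $t=t_\nu$. We compare linear forms in $v$ by the $\ell^1$ norm of their coefficients. By (11), the form defined by $X$ is $\sum_j\eta_j^\top e_j'$, up to an error $O(\varepsilon)$.

Replacing $\eta_j$ by $w_{j-t}$ changes it by at most $C\sum_j\omega_j|\eta_j-w_{j-t}|$. This tends to zero by (12) and Lemma 7(iii), since $\omega$ is supported in $J_{\kappa_0}\subseteq J_{\kappa_\nu}$.

Now use (10) and sum by parts. Since $\xi_{-L}=\xi_0=0$,

$$\sum_jw_{j-t}^\top e_j'=\sum_jw_{j-t}^\top B(x_j^\circ)v_j+\sum_j\big(A(x_j^\circ)^\top w_{j-t}-w_{j-t-1}\big)^\top\xi_j' .$$

After shifting by $t$, the coefficients of the first sum converge to $\chi$ in $\ell^1$, by Lemma 7(i) and summability of $w$.

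In the second sum, the terms with $j-t>T$ vanish. So does the term with $j-t=T$, because there $x_j\notin D$ and $\xi_j=0$. For $j-t<T$, equation (2) turns the bracket into $(A(x_j^\circ)-A(y_{j-t}))^\top w_{j-t}$. These brackets tend to zero in $\ell^1$ by dominated convergence. Since $\xi_j$ is tame with weight one, the second sum tends to zero. $\square$

**Proof of Lemma 5.** By Lemma 6(ii), replacing the initial law by $\pi$ changes the average by $o(1)$. The escape probability at time $k$ then equals $\Pi(u_{k-1},u_{k-2},\dots)$, where $\Pi$ is a fixed function of finitely supported input histories. Setting the inputs at lags greater than $L$ to zero gives $p(u_{k-L},\dots,u_{k-1})$.

The first and second input derivatives of the Gaussian transition kernel are signed kernels of mass zero. Their total variations are $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$. Applying Lemma 6(ii) after each differentiated step gives, for lags $i$ and $j$,

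$$|\partial_i\Pi|\le C\varepsilon^{-1}e^{-c\varepsilon i},\qquad |\partial_i\partial_j\Pi|\le C\varepsilon^{-1}e^{-c\varepsilon\max(i,j)}.$$

By Taylor's formula, the inputs at lags greater than $L$ contribute $\sum_{i>L}\partial_i\Pi(0)u_{k-i}$, up to an error at most

$$C\varepsilon^{-1}\sum_{i>L}\sum_{j\ge1}e^{-c\varepsilon\max(i,j)}\big(|u_{k-i}|^2+|u_{k-j}|^2\big).$$

The linear term averages to $o(1)$ because the partial sums of $u$ are bounded. Since $L\ge\varepsilon^{-3}$, the error averages to at most $e^{-c/\varepsilon^2}\mathcal P_N$. $\square$

## Appendix C. Proofs in Section 4

**Proof of Theorem 2.** Part (ii) follows from Lemma 8, applied with $\delta/2$, and Lemma 4(i). We prove part (i).

*Step 1: the controller.* Choose $K$ with $\sum_{|j|>K}g_j\le\delta/4$. For $|j|\le K$ and $j<T$, let $v^{(j)}\in\mathcal U$ attain the maximum defining $g_j$.

By Lemma 1, we can choose smooth bumps $\varphi_j:\mathbb R^n\to[0,1]$ with disjoint supports in $D\setminus\{0,x_s\}$, such that $\varphi_j(y_j)=1$ and $\varphi_j$ vanishes at all other points of the path. Put

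$$\mathcal K:=\sum_j\varphi_jv^{(j)} .$$

Choose $r$ in Appendix A so small that $\mathcal K$ vanishes on $\mathcal B\cup\mathcal S$.

*Step 2: the likelihood ratio.* Fix a large time $k$, and choose $L$ so that $k-L$ is a cycle boundary. By Lemma 6(ii), replacing the law of $x_{k-L}$ by $\pi$ changes the escape probability at time $k$ by at most $e^{-c/\varepsilon^2}$.

Shift $k$ to $0$. Let $av_j$ be the inputs that the feedback computes along a trajectory. The ratio of Gaussian path densities shows that the escape probability equals $\gamma_\varepsilon^0\mathbb E^*e^Z$, where

$$\varepsilon Z=\sum_j\big(\eta_j^\top b_j-\tfrac12|b_j|^2\big),\qquad b_j:=f(x_j^\circ,av_j)-f(x_j^\circ,0).$$

By (P5), at most $C(1+W)$ of the $v_j$ are nonzero. Each step is quiet or belongs to $J_{\kappa_0}$, so $|\varepsilon Z|\le Ca(1+W)$. On $\mathcal G_\kappa$, Taylor's formula gives

$$\varepsilon Z=aY+O(a^2),\qquad Y:=\sum_j\eta_j^\top B(x_j^\circ)v_j ,$$

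and $Y$ does not depend on $a$.

*Step 3: the gain.* We claim that $Y\le-(G-\delta/2)$ on $\mathcal G_\kappa$ for some small $\kappa$ and all small $\varepsilon$. Otherwise, apply Lemma 7 to a sequence of counterexamples with $\kappa_\nu,\varepsilon_\nu\to0$. Pass to a subsequence on which the cycle boundaries have a constant phase $s$ relative to the limit path.

By Lemma 7(iii), $\eta_j-w_{j-t_\nu}\to0$ uniformly in $j$. Since $Y$ has a bounded number of nonzero terms, we may replace $\eta_j$ by $w_{j-t_\nu}$. Continuity of $\mathcal K$ and dominated convergence then give

$$Y\to-\sum_{j\equiv s\ (\mathrm{mod}\ h),\ |j|\le K}g_j\ \le\ -(G-\delta/4).$$

This is a contradiction, so the claim holds.

For small $a$, Steps 2 and 3, estimate (4) and Lemma 4(i) give

$$\limsup_{k\to\infty}\mathbb P(x_k\notin D)\le\gamma_\varepsilon^0\big(e^{-(G-3\delta/4)a/\varepsilon}+2e^{-c_\kappa/(4\varepsilon)}\big).$$

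Take $a_0$ so small that $a_0G<c_\kappa/4$. Part (i) then follows for each $a\le a_0$ and all sufficiently small $\varepsilon$. $\square$
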